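# How Many Samples is a Good Initial Point Worth When One Operator Must Serve Every Ground Truth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for non-convex low-rank matrix recovery that rest on the restricted isometry property (RIP) hold for all ground truths at once. Zhang and Zhang used such a guarantee to argue that the sample complexity falls linearly with the error of the initial point. We determine the true trade-off for guarantees of this kind, for Gaussian measurements and every rank $r=o(n)$. Let $\lambda_r$ be the smallest nonzero eigenvalue of the ground truth. To exclude spurious local minima within distance $2^{-b}\lambda_r$ of every ground truth,
$$\Big(2+\frac1b+O\Big(\frac{\log b}{b^2}\Big)\Big)nr$$
samples are necessary and sufficient. The trade-off is therefore logarithmic: the initial error must be squared to halve the number of samples in excess of $2nr$. More precisely, for every prescribed spectrum, we find the worst-case distance to a spurious local minimum up to an absolute constant. In rank one, this shows that a Gaussian operator near the threshold is, up to a constant, as bad as the worst operator with the same RIP constant.

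## 1 Introduction

Local search on a non-convex problem can fail by converging to a spurious local minimum. There are two familiar remedies: collect more data, or start closer to the solution. Zhang and Zhang [1] asked for the exchange rate between them in *matrix sensing*, where one recovers $M^*=ZZ^T$, with $Z\in\mathbb R^{n\times r}$, from $m$ linear measurements by solving
$$\min_{X\in\mathbb R^{n\times r}} f_{\mathcal A}(X)=\|\mathcal A(XX^T-ZZ^T)\|^2. \tag{1}$$
They proved that an RIP constant $\delta<\sqrt{1-\rho}$ excludes spurious local minima from the neighborhood
$$\|XX^T-ZZ^T\|_F\le\rho\,\lambda_r(M^*). \tag{2}$$
(Our $\rho$ is their $C\varepsilon$.) They deduced that $C_0nr/(1-\rho)$ sub-Gaussian samples suffice, where $C_0$ is an unspecified constant, and interpreted this as a linear trade-off.

That bound is only a sufficient condition, and it uses $\delta$ as a stand-in for $m$. The examples showing that RIP thresholds are sharp are specially designed operators, so they do not tell us how many random samples are necessary.

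In this paper, we count the samples directly. RIP does not refer to $Z$, so the guarantee of [1] is *uniform*: one draw of $\mathcal A$ serves every ground truth. We prove matching upper and lower bounds for uniform guarantees under Gaussian measurements. The threshold tends to $2nr$ as $\rho\to0$, and the excess is asymptotic to $nr/\log_2(1/\rho)$. The lower bound constructs actual local minima. It therefore limits every argument based on a property of $\mathcal A$ alone, whether or not that property is RIP.

## 2 Related Work

**Local Guarantees.** Zhang, Sojoudi and Lavaei [2] gave a local RIP threshold in rank one, and [1] treated all ranks. Bi and Lavaei [3] improved the condition to $\delta^2<1-(3+2\sqrt2)\rho^2/4$. Converting these results through $m\ge C_0nr/\delta^2$ gives bounds of the form $C_0nr(1+O(\rho^a))$ with $a\in\{1,2\}$. They identify neither the leading constant nor the true dependence on $\rho$.

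**Global Guarantees.** Bhojanapalli et al. [4] excluded all spurious local minima when $\delta<1/5$, and the sharp constant is $1/2$ [2, 5]. McRae [6] recently replaced RIP by weaker conditions tied to the ground truth. We know of no earlier proof that a Gaussian operator satisfying RIP has spurious local minima near a ground truth.

**Injectivity and Stability.** Eldar, Needell and Plan [7] used dimension counting to give sample sizes at which low-rank matrices are uniquely determined. The closest precedent for our exponential law is in real phase retrieval. Shmalo [8] studied the exponential instability of Gaussian measurements at the injectivity threshold. Wen, Häggblom and Yang [9] showed that, with a fixed surplus of $j$ measurements, the condition number grows with the dimension at exponential rate $\log 4/(j+1)$. These results concern rank-one measurements and do not address local minima.

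**Techniques.** Our first-order argument follows the tangent-space decomposition of [1]. Our lower isometry bound uses Gaussian smoothing in the PAC-Bayesian style [10]. Second moments for zeros of random polynomial systems were studied by Subag [11]. Strengthening a second moment bound by concentration is an idea of Frieze [12].

## 3 Our Approach: Threshold Radius

We keep the operator random and let the adversary choose the ground truth.

**Definition 1 (Gaussian operator).** A Gaussian operator is $\mathcal A(M)=(\langle A_i,M\rangle)_{i\le m}$, where the $A_i\in\mathbb R^{n\times n}$ have independent $N(0,1/m)$ entries. Its *RIP constant* is the least $\delta$ for which some multiple $\mathcal A'$ of $\mathcal A$ satisfies $\big|\|\mathcal A'(M)\|^2-\|M\|_F^2\big|\le\delta\|M\|_F^2$ for all symmetric $M$ of rank at most $2r$.

Let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$ with $\lambda_1\ge\dots\ge\lambda_r>0$. We say that $Z$ *has spectrum* $\Lambda$ if these are the nonzero eigenvalues of $ZZ^T$. As in [1], a point $X$ is *spurious* if $XX^T\neq ZZ^T$.

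**Definition 2 (Threshold radii).** $R_{\min}(\Lambda)$ is the infimum of $\|XX^T-ZZ^T\|_F$ over all $Z$ with spectrum $\Lambda$ and all spurious local minima $X$ of (1). $R_{\rm foc}(\Lambda)$ is the same infimum over spurious critical points. Thus $R_{\rm foc}\le R_{\min}$.

Our local minima come from directions that $\mathcal A$ nearly annihilates. Let $[U\;V]\in\mathbb R^{n\times2r}$ have orthonormal columns, and consider the unit-norm matrix
$$K=\frac{U\Gamma V^T+V\Gamma U^T}{\sqrt2},\qquad \Gamma=\mathrm{diag}(d_1,\dots,d_r)\succ0,\quad \|\Gamma\|_F=1. \tag{3}$$
For $0<t\le\lambda_r/2$, choose $\Theta=\mathrm{diag}(\theta_j)$ with $\theta_j\in[0,\pi/4]$ and $\lambda_j\sin2\theta_j=\sqrt2\,td_j$. Both matrices $Z_\pm=(U\cos\Theta\pm V\sin\Theta)\Lambda^{1/2}$ have spectrum $\Lambda$, and
$$Z_\pm Z_\pm^T=U\Lambda_0U^T\pm tK+t^2Q,\qquad \Lambda_0=\Lambda\cos^2\Theta,\quad Q=\tfrac12V\Gamma^2\Lambda_0^{-1}V^T. \tag{4}$$

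Take $Z_+$ as the ground truth. The residual at $Z_-$ is only $2t\|\mathcal A(K)\|$, while the arc from $Z_-$ to $Z_+$ bends by $t^2Q$. We will show that this bend creates a barrier once $t\|Q\|_F$ exceeds a constant multiple of $\|\mathcal A(K)\|$. The picture is a slightly perturbed Whitney cross-cap. The main work is to find how small $\|\mathcal A(K)\|$ can be.

## 4 Main Results

Throughout, $c$, $C$ and $\gamma_0$ are positive absolute constants. We fix $\gamma\in(0,\gamma_0]$ and let $n\to\infty$, with $r$ and $m$ depending on $n$ and $1\le r=o(n)$. "With high probability" means with probability tending to one. We write
$$m_\gamma=\lceil(2+\gamma)nr\rceil,\qquad \beta=2^{-1/\gamma}.$$
For a symmetric $K$ with $\|K\|_F=1$ and eigenvalues $\kappa_j$, let
$$\omega(K)=\sum_j[\kappa_j^2-1/r]_+\in[0,1].$$
This measures the weight carried by unusually large eigenvalues.

**Theorem 3.** *For a Gaussian operator, the following hold with high probability.*

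*(a) If $m\ge m_\gamma$, then $\|\mathcal A(K)\|\ge c\beta(\gamma+\omega(K))$ for every symmetric $K$ of rank at most $2r$ with $\|K\|_F=1$.*

*(b) If $nr\le m\le m_\gamma$, then $\|\mathcal A(K)\|\le C\beta\gamma$ for some $K$ of the form (3) with $d_r^2\ge\gamma$ and all $d_j^2\ge1/(2r)$.*

*(c) If $m\le 2nr-12r^2$, then $\mathcal A(K)=0$ for some $K$ of the form (3).*

The term $\omega(K)$ in (a) and the large entry $d_r$ in (b) let us treat every spectrum. Define
$$\ell(\Lambda)=\min\Big\{\lambda_r,\ \frac{\gamma r}{\|\Lambda^{-1}\|_F}\Big\},\qquad\text{so that}\qquad \gamma\lambda_r\le\ell(\Lambda)\le\lambda_r .$$

**Theorem 4.** *For a Gaussian operator, the following hold with high probability, simultaneously for all $\Lambda$.*

*(a) If $m\ge m_\gamma$, then $R_{\rm foc}(\Lambda)\ge c\,2^{-1/\gamma}\ell(\Lambda)$.*

*(b) If $m\le m_\gamma$, then $R_{\min}(\Lambda)\le C\,2^{-1/\gamma}\ell(\Lambda)$.*

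At $m=m_\gamma$, both radii are determined up to constants that are independent of the rank and the condition number. For $r$ equal eigenvalues, for example, both are of order $2^{-1/\gamma}\min\{1,\gamma\sqrt r\}\lambda_r$. At this sample size the spurious minima have positive loss, by Theorem 3(a).

Solving for $m$ answers the question in the title.

**Corollary 5.** *There are absolute constants $b_0$ and $C_1$ such that, for each fixed $\rho=2^{-b}$ with $b\ge b_0$, the following hold with high probability.*

*(a) If $m\ge\big(2+\frac1{b-\log_2b-C_1}\big)nr$, then no rank-$r$ ground truth has a spurious critical point satisfying (2).*

*(b) If $m\le\big(2+\frac1{b+C_1}\big)nr$, then for every $\Lambda$, some ground truth with spectrum $\Lambda$ has a spurious local minimum satisfying (2).*

For Gaussian measurements and small $\rho$, the constant $C_0$ of [1] can thus be replaced by any number above $2$. On the other hand, no uniform bound of the form $(2+O(\rho^a))nr$ holds for any $a>0$. Theorem 4(b) also shows that a uniform *global* guarantee needs more than $(2+\gamma_0)nr$ samples, although injectivity needs only $(2+o(1))nr$.

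Finally, we compare Gaussian operators with adversarial ones. By [3], every operator with RIP constant $\delta$ has $R_{\min}\ge c\lambda_r\sqrt{1-\delta}$.

**Corollary 6.** *If $m=m_\gamma$, then with high probability $c\gamma^24^{-1/\gamma}\le1-\delta\le C\gamma^24^{-1/\gamma}$, and for all $\Lambda$,*
$$R_{\min}(\Lambda)\le C\lambda_r\sqrt{1-\delta}\,\min\Big\{r,\ \log\frac1{1-\delta}\Big\}.$$

So the RIP constant predicts the radius well. The loss in earlier sample bounds comes from the conversion $m\ge C_0nr/\delta^2$, which does not describe the regime $\delta\to1$.

## 5 Proof of Main Results

### 5.1 Notation and Definitions

Put $k=2r$ and $D=nk$. Let $\mathrm{St}(n,j)$ be the set of $n\times j$ matrices with orthonormal columns, and let $\|\cdot\|_2$ be the spectral norm. Constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $n\to\infty$ with $\gamma$ fixed. We take $\gamma_0$ small and $n$ large as needed. In particular, any fixed positive power of $\beta$ is smaller than any fixed power of $\gamma$.

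We use three standard facts [13, 14].

**(F1)** If $m\ge nr$, then with probability at least $1-e^{-cm}$ we have $\|\mathcal A(M)\|\le L\|M\|_F$ for all $M$ of rank at most $6r$, where $L$ is absolute. If $m\ge Cnr$, then with high probability also $\|\mathcal A(M)\|\ge\|M\|_F/2$ for these $M$.

**(F2)** For $\eta\le1$, any subset of the unit ball of an $N$-dimensional normed space contains an $\eta$-net of size at most $(3/\eta)^N$.

**(F3)** Suppose $F(\mathcal A)$ is $l$-Lipschitz in the Frobenius norm of the matrix of $\mathcal A$. Then each of the events $F-\mathbb EF\ge u$ and $F-\mathbb EF\le-u$ has probability at most $e^{-mu^2/(2l^2)}$.

### 5.2 Proof Sketch of Theorem 3

The complete proof is in Appendices A and B. Heuristically, the matrices (3) with equal $d_j$ form a manifold of dimension about $2nr$. Its volume is about $2^{nr}$ times that of a unit sphere of the same dimension. The first $2nr$ measurements therefore vanish at about $2^{nr}$ points. At each such point, the other $\gamma nr$ measurements are smaller than usual by a factor $\eta$ with probability about $\eta^{\gamma nr}$. The two factors balance at $\eta=2^{-1/\gamma}$.

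A plain union bound over a net loses a factor $e^{\Theta(nr)}$, which would change the base of this exponential. Appendix A avoids the loss by showing that one small value of $\|\mathcal A(K)\|$ forces an integral of mean one to be exponentially large. Appendix B proves the converse by a second moment argument followed by one Gauss–Newton step.

### 5.3 Proof of Theorem 4(a)

Let $X$ be a spurious critical point. Write $E=XX^T-M^*=tK$ with $t=\|E\|_F$, and let $P=I-XX^\dagger$. The matrix $E-PEP$ has the form $XY^T+YX^T$, so criticality gives $\langle\mathcal A(E),\mathcal A(E-PEP)\rangle=0$. Hence
$$\|\mathcal A(E)\|\le\|\mathcal A(PEP)\|\le L\|PEP\|_F .$$
Since $PE=-PM^*$, we have $-PEP=PM^*P=PE(M^*)^\dagger EP$. Setting $B=((M^*)^\dagger)^{1/2}$, we get
$$\|PEP\|_F\le t^2\|KB^2K\|_F=t^2\|BK^2B\|_F.$$
Now $K^2\preceq I/r+N$ for some $N\succeq0$ with trace $\omega=\omega(K)$. Therefore
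$$\|BK^2B\|_F\le\frac{\|\Lambda^{-1}\|_F}{r}+\frac{\omega}{\lambda_r}\le\frac{\gamma+\omega}{\ell(\Lambda)} .$$
Theorem 3(a) gives $c\beta(\gamma+\omega)t\le Lt^2(\gamma+\omega)/\ell(\Lambda)$, so $t\ge c\beta\ell(\Lambda)/L$. ∎

### 5.4 Proof of Theorem 4(b)

A path could go around the bend in (4) if $\mathcal A$ nearly annihilated a second direction. The first lemma rules this out.

**Lemma 7.** *There is an absolute $c_0>0$ such that, if $m\ge1.9nr$, the following holds with high probability. Whenever $K,K'$ are orthonormal symmetric matrices whose ranges lie in a common subspace of dimension $3r$, we have $\max\{\|\mathcal A(K)\|,\|\mathcal A(K')\|\}>c_0$.*

*Proof.* Write $K=WSW^T$ and $K'=WS'W^T$, where $W\in\mathrm{St}(n,3r)$ and $(S,S')$ is an orthonormal pair. Take $c_0$-nets for $W$ in spectral norm and for the pair in the larger of its two Frobenius norms. There are at most $(3/c_0)^{3nr+18r^2}$ choices.

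Rounding moves each matrix by at most $3c_0$. By (F1), a violating pair therefore gives a net pair whose images both have norm at most $(1+3L)c_0$. At a fixed net pair, the two images are independent $N(0,I/m)$ vectors, so this has probability at most $(Cc_0)^{2m}$. Since $2m\ge3.8nr$, the union bound tends to zero for small $c_0$. ∎

**Lemma 8.** *Suppose $\mathcal A$ satisfies the upper bound in (F1) and the conclusion of Lemma 7. Let $K$ have the form (3), with $\mu=\|\mathcal A(K)\|\le c_0$. There is an absolute $c_1>0$ such that $R_{\min}(\Lambda)\le6t$ whenever*
$$0<t\le c_1\lambda_r\qquad\text{and}\qquad t\,\|\Gamma^2\Lambda^{-1}\|_F>20\mu/c_0 .$$

*Proof.* Take $Z=Z_+$ from (4). Since $\Lambda/2\preceq\Lambda_0\preceq\Lambda$, we have $\frac12\|\Gamma^2\Lambda^{-1}\|_F\le\|Q\|_F\le1/\lambda_r$.

Let $\mathcal T$ be the space of matrices $T=UFU^T+BU^T+UB^T$ with $F$ symmetric and $U^TB=0$. When $\Lambda_0+F\succ0$, define
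$$M(T)=U\Lambda_0U^T+T+B(\Lambda_0+F)^{-1}B^T .$$
By Schur complements, this is a homeomorphism onto the set of rank-$r$ matrices $M\succeq0$ with $U^TMU\succ0$. That set is open among positive semidefinite matrices of rank at most $r$. Hence a local minimum of $\phi(T)=\|\mathcal A(M(T)-M^*)\|$ gives a local minimum of (1). Note that $M^*=M(tK)$.

Write $T=\sigma K+T'$ with $T'\in\mathcal T$ orthogonal to $K$, and consider the compact set
$$\Omega=\{-2t\le\sigma\le0,\ \ \|T'\|_F\le t\}.$$
On $\Omega$ we have $\Lambda_0+F\succeq(\lambda_r/4)I$, provided $c_1\le1/4$. Also, both $\|F\|_F$ and $\|B-\sigma V\Gamma/\sqrt2\|_F$ are at most $\|T'\|_F$. It follows that
$$M(T)-M^*=(\sigma-t)K+\underbrace{T'+(\sigma^2-t^2)Q}_{K'}+N,\qquad\|N\|_F\le\frac{Ct}{\lambda_r}\|T'\|_F, \tag{5}$$
where $N=B(\Lambda_0+F)^{-1}B^T-\sigma^2Q$ has rank at most $2r$.

The matrix $K'$ is orthogonal to $K$, and both have range in the span of the columns of $U,V,B$. Lemma 7 gives $\|\mathcal A(K')\|\ge c_0\|K'\|_F$. Since $Q\perp\mathcal T$, for small $c_1$ we obtain
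$$\phi(T)\ge\frac{c_0}2\max\big\{\|T'\|_F,\ |\sigma^2-t^2|\,\|Q\|_F\big\}-3t\mu .$$
On the boundary of $\Omega$, either $\|T'\|_F=t\ge t^2\|Q\|_F$ or $|\sigma^2-t^2|\ge t^2$. There we have
$$\phi(T)\ge\frac{c_0}2t^2\|Q\|_F-3t\mu>2t\mu=\phi(-tK).$$
Thus $\phi$ attains its minimum over $\Omega$ in the interior. The minimizer is spurious because $tK\notin\Omega$. By (5), its distance from $M^*$ is at most $6t$. ∎

The proof also shows that no continuous descent path starting at $Z_-$ can reach the ground truth.

We now prove Theorem 4(b). If $m\le2nr-12r^2$, take $K$ from Theorem 3(c). Then $Z_-$ is a spurious point of zero loss for every small $t$, so $R_{\min}(\Lambda)=0$.

Otherwise $m\ge1.9nr$, and we take $K$ from Theorem 3(b). It satisfies $\mu\le C\beta\gamma\le c_0$, and for every $\Lambda$,
$$\|\Gamma^2\Lambda^{-1}\|_F\ge\max\Big\{\frac{\|\Lambda^{-1}\|_F}{2r},\frac\gamma{\lambda_r}\Big\}\ge\frac{\gamma}{2\ell(\Lambda)} .$$
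Apply Lemma 8 with $t=(50C/c_0)\beta\ell(\Lambda)$, which is at most $c_1\lambda_r$ for small $\gamma_0$. ∎

### 5.5 Proofs of the Corollaries

For Corollary 5(a), take $1/\gamma=b-\log_2b-C_1$. Then $R_{\rm foc}/\lambda_r\ge c\gamma\beta\ge c2^{C_1}\rho$. For (b), take $1/\gamma=b+C_1$. Then $R_{\min}/\lambda_r\le C2^{-C_1}\rho$. A large $C_1$ gives both claims.

For Corollary 6, let $\mu_*$ and $L_*$ be the minimum and maximum of $\|\mathcal A(K)\|$ over unit symmetric $K$ of rank at most $2r$. Then $1-\delta=2\mu_*^2/(L_*^2+\mu_*^2)$. With high probability $1/2\le L_*\le L$, and Theorem 3 gives $c\beta\gamma\le\mu_*\le C\beta\gamma$. This proves the first claim, which implies $1/\gamma\le C\log\frac1{1-\delta}$. The second follows from Theorem 4(b) and $\ell(\Lambda)\le\gamma\lambda_r\min\{r,1/\gamma\}$. ∎

## 6 Conclusions

When one Gaussian operator must serve every ground truth, excluding spurious local minima to an accuracy of $b$ bits takes about $(2+1/b)nr$ samples. The obstruction is a nearly invisible direction, which the curvature of the low-rank matrices turns into a local minimum.

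Our results are asymptotic in $n$, and we have not optimized the constants. The bad ground truths depend on $\mathcal A$, so the lower bound does not apply to a single ground truth fixed in advance. We leave open whether a designed operator can beat the logarithmic law.

## Appendix A

Here we prove Theorem 3(a). For $m\ge Cnr$ it follows from (F1). For smaller $m$, discarding measurements costs only a constant factor. We may therefore assume $m=m_\gamma$. Put $p=m-D$, so that $\gamma D/2\le p\le\gamma D$ and $p/m\ge\gamma/3$.

Every admissible $K$ equals $\Phi_\kappa(W)=W\mathrm{diag}(\kappa)W^T$ for some $W\in\mathrm{St}(n,k)$ and unit vector $\kappa\in\mathbb R^k$. Take $\beta^2$-nets for $W$ in spectral norm and for $\kappa$ in Euclidean norm. Their sizes are $e^{O(D/\gamma)}$ and $e^{o(D)}$. By (F1), rounding changes $\|\mathcal A(K)\|$ and $\omega(K)$ by $O(\beta^2)$, which is negligible compared with $\beta\gamma$. It suffices to treat net points.

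For $\kappa$ in the net, let $\omega=\sum_j[\kappa_j^2-1/r]_+$, and set
$$\tau^2=a\beta^2(\gamma+\omega),\qquad s=\tau^{2/3}.$$
The absolute constant $a\le1/3$ is chosen at the end. No $O(\cdot)$ below depends on it.

**Step 1: An integral of mean one.** Let $\nu$ be the law of an $n\times k$ matrix with independent $N(0,1/n)$ entries, and define
$$\Psi_\kappa=\int\Big(1+\frac{\|\Phi_\kappa(W)\|_F^2}{\tau^2}\Big)^{m/2}\exp\Big(-\frac{m\|\mathcal A(\Phi_\kappa(W))\|^2}{2\tau^2}\Big)\,d\nu(W).$$
The integrand has mean one over $\mathcal A$. By Markov's inequality, with high probability $\log\Psi_\kappa\le\gamma D$ for every $\kappa$ in the net.

**Step 2: A determinant bound.** For a net point $(W_0,\kappa)$ and $\Delta\in\mathbb R^{n\times k}$, define
$$T(\Delta)=\Delta\,\mathrm{diag}(\kappa)W_0^T+W_0\,\mathrm{diag}(\kappa)\Delta^T,\qquad J=\mathcal A\circ T,\qquad H=\frac{I}{s^2}+\frac{m}{n\tau^2}J^TJ .$$
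We claim that, with high probability, all net points satisfy
$$\log\det H\le D\log\frac2{\tau^2}-D+p\log\frac mp-\frac{\omega D}2+O(\gamma D). \tag{6}$$

Let $\sigma_1,\dots,\sigma_D$ be the eigenvalues of $\frac m{n\tau^2}T^*T$. The Gram determinant of $j$ independent $N(0,I/m)$ vectors has mean $\pi_j=\prod_{i<j}(1-i/m)$, and $\pi_j\le\pi_D(m/p)^{D-j}$. Expanding in principal minors in an eigenbasis of $T^*T$ gives
$$\mathbb E\det H=\sum_{I\subseteq[D]}s^{-2(D-|I|)}\pi_{|I|}\prod_{i\in I}\sigma_i\le\pi_D\det\Big(\frac m{n\tau^2}T^*T+\frac m{ps^2}I\Big).$$
Stirling's formula gives $\log\pi_D\le-D+p\log(m/p)+O(\log m)$.

Let $w_j$ be column $j$ of $W_0$. For a unit vector $u$, the quantity $\|T(ue_j^T)\|_F^2$ equals $2\kappa_j^2$ if $u\perp w_j$, and $4\kappa_j^2$ if $u=w_j$. By Hadamard's inequality, the last determinant is at most
$$2^k\Big(\frac{2m}{D\tau^2}\Big)^D\prod_{j=1}^k(k\kappa_j^2+\zeta)^n,\qquad\zeta=\frac{D\tau^2}{2ps^2}\le\gamma .$$
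The inequality $\log x\le x-1-\frac12[x-2]_+$ bounds the logarithm of the product over $j$ by $D(\zeta-\omega/2)$. Since $D\log(m/D)\le p$, Jensen's inequality shows that $\mathbb E\log\det H$ satisfies (6).

Up to an additive constant, $\log\det H$ is the sum of $\log(1+\theta^2x^2)$ over the singular values $x$ of $J$, where $\theta^2=ms^2/(n\tau^2)$. Each summand is $\theta$-Lipschitz, and $T$ has operator norm at most $2$. So $\log\det H$ is $2\theta\sqrt D$-Lipschitz in $\mathcal A$. By (F3), it exceeds its mean by $\gamma D$ with probability at most
$$\exp\Big(-\frac{\gamma^2\tau^2}{8s^2}\,nD\Big).$$
A union bound over the $e^{O(D/\gamma)}$ net points proves (6).

**Step 3: Smoothing.** Fix an operator satisfying (F1) and Steps 1 and 2. Let $K=\Phi_\kappa(W_0)$ be a net point and $\mu=\|\mathcal A(K)\|$. We may assume $\mu\le\tau$, since otherwise the claim holds.

Let $\Delta\sim N(0,(nH)^{-1})$. Expectations in this step are over $\Delta$. Because $n\|W_0\|_F^2=D$, the relative entropy of the law of $W_0+\Delta$ with respect to $\nu$ is
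$$\mathrm{KL}=\tfrac12(\operatorname{tr}H^{-1}+\log\det H)\le\tfrac12(Ds^2+\log\det H).$$
The covariance of $\Delta$ is at most $(s^2/n)I$. Anderson's inequality and the usual bound on the norm of a Gaussian matrix give $\mathbb E\|\Delta\|_2^4\le Cs^4$, and $\|\Delta\|_2\le3s$ with probability $1-o(1)$.

Write $\Phi=\Phi_\kappa(W_0+\Delta)=K+T(\Delta)+\Delta\,\mathrm{diag}(\kappa)\Delta^T$. The last two terms have Frobenius norm at most $2\|\Delta\|_2$ and $\|\Delta\|_2^2$. Also, $\mathbb E\|J\Delta\|^2\le D\tau^2/m$ by the definition of $H$. Hence
$$\mathbb E\log\Big(1+\frac{\|\Phi\|_F^2}{\tau^2}\Big)\ge\log\frac1{\tau^2}-O(\gamma),$$
$$\mathbb E\|\mathcal A(\Phi)\|^2\le\Big(\sqrt{\mu^2+D\tau^2/m}+Cs^2\Big)^2\le\mu^2+\frac{D\tau^2}m+O(\gamma\tau^2).$$

By Jensen's inequality, $\log\Psi_\kappa$ is at least the expected logarithm of its integrand at $W_0+\Delta$, minus $\mathrm{KL}$. Combining this with Step 1 and (6) gives
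$$\frac{m\mu^2}{\tau^2}\ge p\log\frac{p}{m\tau^2}-D\log2+\frac{\omega D}2-O(\gamma D).$$
Since $D\log2\le p\log\beta^{-2}$, the first two terms on the right sum to at least
$$p\log\frac1{3a}-p\log\Big(1+\frac\omega\gamma\Big)\ge\frac{\gamma D}2\log\frac1{3a}-\frac{\omega D}4-\gamma D\log4 .$$
Here we used $\log(1+x)\le\log4+x/4$. For a small absolute $a$, we conclude that $m\mu^2/\tau^2\ge(\gamma+\omega)D/4$. Thus $\mu\ge c\beta(\gamma+\omega)$. ∎

## Appendix B.1

Parts (b) and (c) of Theorem 3 share the following setup. For $0\le g\le\gamma$, take
$$d_j^2=\frac{1-g}r+g\,\mathbf 1_{\{j=r\}}.$$
For $W=[U\;V]\in\mathrm{St}(n,k)$, write the matrix (3) as $K_W=WSW^T$. Then $\|S\|_F=1$ and $S^2=\frac12\mathrm{diag}(\Gamma^2,\Gamma^2)$.

Let $W,W'$ be independent and uniform on $\mathrm{St}(n,k)$, and set
$$q=\langle K_W,K_{W'}\rangle,\qquad x=\|W^TW'\|_F^2/k,\qquad D'=k(n-3k)=2nr-12r^2 .$$

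**Lemma 9.** *We have $|q|\le(1-g)x+g\min\{1,rx\}$ and $\mathbb E(1-x)^{-D'/2}\le e^{o(D)}$.*

*Proof.* Let $O=W^TW'$. Then $|q|=|\langle SO,OS\rangle|\le\frac12(\|SO\|_F^2+\|OS\|_F^2)$. The rows and columns of $O$ have norm at most one, so the formula for $S^2$ gives the first claim.

By the AM–GM inequality, $(1-x)^k\ge\det(I-O^TO)$. This determinant has Wilks' distribution: it is distributed as a product of $k$ independent $\mathrm{Beta}(a_i,r)$ variables, where $a_i=(n-k-i+1)/2$ [15, §10.5]. With $h=(n-3k)/2$, we obtain
$$\mathbb E(1-x)^{-kh}\le\prod_{i=1}^k\prod_{j=0}^{r-1}\frac{a_i+j}{a_i+j-h}\le(n/k)^{kr}=e^{o(D)}. \qquad∎$$

For $y\in\mathbb R^m$ and $\tau>0$, let $h_W$ be the weight $\exp(-m\|\mathcal A(K_W)-y\|^2/(2\tau^2))$ divided by its mean over $\mathcal A$. Add independent $N(0,\tau^2I/m)$ noise to $\mathcal A(K_W)$ and $\mathcal A(K_{W'})$. Then $\mathbb E_{\mathcal A}[h_Wh_{W'}]$ is the joint density of the two noisy vectors at $(y,y)$, divided by the product of their marginal densities. Their correlation is $z=q/(1+\tau^2)$, so
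$$\mathbb E_{\mathcal A}[h_Wh_{W'}]=(1-z^2)^{-m/2}\exp\Big(\frac{m\|y\|^2z}{(1+\tau^2)(1+z)}\Big)\le(1-z^2)^{-m/2}e^{m\|y\|^2|q|}. \tag{7}$$

**Lemma 10.** *Let $nr\le m\le m_\gamma$. Suppose that either (i) $g^2r\le1/100$ and $y=0$, or (ii) $g=0$ and $\|y\|^2\le2\gamma$. Then $\min_W\|\mathcal A(K_W)-y\|\le C\beta\gamma$ with probability $1-o(1)$, where the $o(1)$ does not depend on $y$.*

*Proof.* Adding measurements, padding $y$ with zeros and rescaling reduces the claim to $m=m_\gamma$. Put $p'=m-D'=(1+o(1))\gamma D/2$, so that $\gamma m/3\le p'\le\gamma m$. Take $\tau^2=e^{36}\gamma\beta^2$.

**Step 1: The second moment.** We claim that
$$\mathbb E_{\mathcal A}[h_Wh_{W'}]\le(1-x)^{-D'/2}. \tag{8}$$

Suppose first that $x\le1/10$. Lemma 9 gives $|q|\le x+g\sqrt{rx}$, so $q^2\le x/4$. In both cases (i) and (ii), $\|y\|^2|q|\le2\gamma x$. The logarithm of (7) is therefore at most $mx/7+2\gamma mx\le D'x/2$, which implies (8).

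Now suppose $x>1/10$. Put $u=1-x$ and $w=u+\tau^2\le0.91$. Lemma 9 gives $|z|\le1-v$, where
$$v=\frac{(1-\gamma)u+\tau^2}{1+\tau^2}\in[(1-2\gamma)w,\ w].$$
Hence $1-z^2\ge(1-2\gamma)w(2-w)$, and
$$u^{D'/2}\,\mathbb E_{\mathcal A}[h_Wh_{W'}]\le e^{4\gamma m}\,u^{D'/2}w^{-m/2}(2-w)^{-m/2}. \tag{9}$$
If $w\ge\gamma$, the right side is at most $e^{4\gamma m}\gamma^{-p'/2}(1.09)^{-m/2}\le1$.

If $w<\gamma$, the weighted AM–GM inequality gives
$$w^m\ge u^{D'}(\tau^2m/p')^{p'}\ge u^{D'}(e^{36}\beta^2)^{p'}.$$
The right side of (9) is then at most
$$e^{5\gamma m-18p'}\,2^{p'/\gamma-D/2}\le e^{-\gamma m+o(D)}\le1.$$
This proves (8).

**Step 2: A Gauss–Newton step.** Fix $W$, and reweight the law of $\mathcal A$ by $h_W$. Under this law, the residual $e=\mathcal A(K_W)-y$ is Gaussian with mean $-\tau^2y/(1+\tau^2)$ and covariance at most $\tau^2I/m$. So $\mathbb E\|e\|^2\le2\tau^2$. The restriction of $\mathcal A$ to $K_W^\perp$ keeps its original law and is independent of $e$.

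The space $\{\Xi\in\mathbb R^{n\times k}:W^T\Xi=0\}$ has dimension $D''=(n-k)k$. The map $\Xi\mapsto(\Xi W^T+W\Xi^T)/\sqrt2$ embeds it isometrically in $K_W^\perp$. Composing with $\mathcal A$ gives an $m\times D''$ matrix $G$ with independent $N(0,1/m)$ entries, independent of $e$. For $\Xi=-G^\dagger e$, rotational invariance and the mean of an inverse Wishart matrix give
$$\mathbb E\|e+G\Xi\|^2=\Big(1-\frac{D''}m\Big)\mathbb E\|e\|^2\le2\gamma\tau^2,\qquad\mathbb E\|\Xi\|_F^2=\frac{D''\,\mathbb E\|e\|^2}{m-D''-1}\le\frac{4\tau^2}\gamma .$$
The direction of $\Xi$ is uniform and independent of its length, so $\mathbb E\|\Xi\|_2^2\le(C/k)\,\mathbb E\|\Xi\|_F^2$.

Put $\Delta=\Xi S^{-1}/\sqrt2$, and note that $\|S^{-1}\|_2^2\le2k$. By Markov's inequality, the event
$$\mathcal E_W=\{\|e+G\Xi\|\le C\sqrt\gamma\,\tau,\ \ \|\Delta\|_2^2\le C\tau^2/\gamma\}$$
has reweighted probability at least $1/2$.

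Let $W_1=(W+\Delta)(I+\Delta^T\Delta)^{-1/2}\in\mathrm{St}(n,k)$. On $\mathcal E_W$, the matrix
$$K_{W_1}-K_W-(\Xi W^T+W\Xi^T)/\sqrt2$$
has rank at most $4r$ and Frobenius norm $O(\|\Delta\|_2^2)$. So $\mathcal E_W$ and the upper bound in (F1) together imply
$$\|\mathcal A(K_{W_1})-y\|\le C\sqrt\gamma\,\tau+C\tau^2/\gamma\le C'\beta\gamma .$$

**Step 3: Concentration.** Return to the original law, and let $Y=\int h_W\mathbf 1_{\mathcal E_W}\,dW$. Step 2 gives $\mathbb EY\ge1/2$, while (8) and Lemma 9 give $\mathbb EY^2\le e^{o(D)}$. By Cauchy–Schwarz, $\mathbb P(Y>0)\ge e^{-o(D)}$.

The upper bound in (F1) fails with probability at most $e^{-cm}$. Therefore $F(\mathcal A)=\min_W\|\mathcal A(K_W)-y\|$ is at most $C'\beta\gamma$ with probability at least $e^{-o(m)}$. Since $F$ is 1-Lipschitz, the lower tail in (F3) forces $\mathbb EF\le C'\beta\gamma+o(1)$. The upper tail then gives $F\le(C'+1)\beta\gamma$ with high probability. All estimates were uniform in $y$. ∎

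## Appendix B.2

*Proof of Theorem 3(b).* If $\gamma^2r\le1/100$, apply Lemma 10(i) with $g=\gamma$.

Otherwise, fix $K_0=(e_1e_2^T+e_2e_1^T)/\sqrt2$ and let $y=-\sqrt{\gamma/(1-\gamma)}\,\mathcal A(K_0)$. With high probability $\|y\|^2\le2\gamma$. Moreover, $y$ is independent of the restriction of $\mathcal A$ to matrices supported on the last $n-2$ coordinates.

Since $1/(r-1)\le200\gamma^2$, we have $m\le(2+\gamma')(n-2)(r-1)$ for $\gamma'=\gamma+600\gamma^2$. Condition on $y$ and apply Lemma 10(ii) to that restriction, with parameters $(n-2,r-1,\gamma')$. It gives a matrix $K_1$ of the form (3), with $r-1$ equal weights, such that
$$\|\mathcal A(K_1)-y\|\le C\gamma'2^{-1/\gamma'}\le C'\beta\gamma .$$
The last inequality uses $1/\gamma-1/\gamma'\le600$.

Now $K=\sqrt{1-\gamma}\,K_1+\sqrt\gamma\,K_0$ has the form (3), with $d_r^2=\gamma$ and $d_j^2=(1-\gamma)/(r-1)$ for $j<r$. All of these are at least $1/(2r)$, and $\|\mathcal A(K)\|\le C'\beta\gamma$. ∎

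*Proof of Theorem 3(c).* By adding measurements, assume $m=D'$. Take $g=0$ and $y=0$, so that $|q|\le x$. We first show that
$$\mathbb E(1-q^2)^{-m/2}=1+o(1). \tag{10}$$

Fix a small $x_0>0$. By Lemma 9, the event $x>x_0$ contributes at most $(1+x_0)^{-m/2}e^{o(D)}=o(1)$.

On the event $x\le x_0$, the integrand is at most $e^{mq^2}$. Writing $W'=[U'\;V']$, we have $q=\sqrt{2/r}\,\langle K_WU',V'\rangle$ and $\|K_WU'\|_F^2\le x$. Condition on any $W$ and $U'$ with $\|K_WU'\|_F^2\le x_0$. Then $V'$ is a uniform orthonormal frame in the orthogonal complement of $U'$, and $q$ is a centered linear function of $V'$. Concentration on the special orthogonal group [14, §5.2] gives
$$\mathbb P(|q|>u)\le2e^{-cnru^2/x_0}.$$
So this event contributes at most $1+Cx_0$. Letting $x_0\to0$ proves (10).

Let $Y_\tau=\int h_W\,dW$, which has mean one. By (7), (10) and Chebyshev's inequality, $\mathbb P(Y_\tau<1/2)=o(1)$ uniformly in $\tau$. If $\mathcal A(K_W)\neq0$ for every $W$, then compactness gives $Y_\tau\to0$ as $\tau\to0$. By Fatou's lemma, that event has probability $o(1)$. ∎
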